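# Off-policy evaluation without the behavior policy: minimax rates and algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision rules in medicine, education and online services are often evaluated from logs whose action probabilities were never recorded. We ask whether this can be done given only a function class $\mathcal F$ that contains the value function of the target policy. Coverage of state-action pairs is known to be insufficient. We settle the question under coverage of whole trajectories, where the cumulative importance weight is at most $C$.

For a deterministic target, the minimax error from $n$ trajectories, uniformly over horizons and state spaces, has order $n^{-1/2}$ for $C<2$, $\sqrt{\log n/n}$ for $C=2$, and $n^{-1/C}$ for $C>2$. For $C\ge3$ it is $(\log(|\mathcal F|/\delta)/n)^{1/C}$ up to universal constants, where $\delta$ is the failure probability. The sample complexity is therefore exponential in $C$, whereas it is linear in $C$ when the behavior policy is known. These rates follow from matching bounds for every tail condition on the importance weight, all attained by one balancing algorithm. For stochastic targets, exponentially many trajectories in the horizon are needed for every $C>1$.

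## 1. Introduction

Many decisions are made in sequence, and a rule for making them must be assessed before it is adopted. A hospital may ask how its patients would fare if a dosing protocol were followed every day. A school may ask the same about a fixed course of study. The available data are usually records of past practice, in which the rule was followed for a while in some cases and to the end in others. In this paper we study how accurately the value of a *target policy* $\pi$ can be estimated from trajectories generated by an unknown *behavior policy* $\mu$.

The difficulty is that departures from the rule depend on the state. If doctors abandon the protocol for patients who are deteriorating, those who remain on it are unrepresentative. Some overlap is clearly needed. We assume *trajectory coverage*: every trajectory is at most $C$ times more likely under $\pi$ than under $\mu$. In the example, a patient stays on the protocol to the end with probability at least $1/C$, whatever course the disease takes. If $\mu$ were known, importance sampling would then have error $\sqrt{C/n}$ at every horizon.

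When $\mu$ is unknown and no state is seen twice, some model is needed as well (Robins & Ritov, 1997). We assume only *realizability*: a given class $\mathcal F$ contains the value function of $\pi$. We have no model for $\mu$ or for the dynamics, and $\mathcal F$ need not be closed under Bellman updates. Which coverage conditions make realizability sufficient has been a central question in offline reinforcement learning since Chen & Jiang (2019). To our knowledge, it has been open for trajectory coverage.

We show that for deterministic targets realizability is sufficient, with no dependence on the horizon, but that $C$ enters the *exponent* of the rate. Root-$n$ estimation is possible exactly when the guaranteed probability of adherence exceeds one half. If that probability is one fifth, the best rate is $n^{-1/5}$, even when $\mathcal F$ has two elements.

The algorithm behind the upper bound never estimates $\mu$. To compare two candidate value functions, it represents each state by the difference of their predictions, and always reads next from the trajectory on which that difference is smallest. When a trajectory departs from $\pi$, its weight is shared among those still being read. The unobserved part of the data is thus replaced by trajectories on which the difference is at least as large.

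## 2. Related work

Importance sampling and its doubly robust refinements (Precup et al., 2000; Jiang & Li, 2016) use the behavior policy or an estimate of it. Methods that avoid it typically assume Bellman completeness (Chen & Jiang, 2019) or a class containing a density ratio (Uehara et al., 2020). Tkachuk et al. (2025) obtain polynomial bounds when the action values of all policies are linear and $\mu$ is known. We make none of these assumptions.

Under realizability alone, Xie & Jiang (2021) introduced pairwise tournaments between candidate value functions. Their guarantee requires the data to cover every one-step transition law, which restricts the dynamics. Later bounds depend on singular values of moment matrices (Liu et al., 2025), on coverage in a compressed dynamical system (Amortila et al., 2026), or on the second moment of recursively learned weights (Li & Jiang, 2026). These quantities depend on the function class. We borrow the tournament, and obtain a bound that depends only on the size of the class and on the overlap between the two policies.

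Choosing weights to balance outcome models is a well-established idea; see Kallus (2018) for one decision and Li & Jiang (2026) for many. Our weights use the redistribute-to-the-right form of the Kaplan–Meier estimator (Efron, 1967), with time replaced by the disagreement between two candidates. Their envelope $u^{1/C-1}$ is the extremal function in the sharp reverse Hölder inequality for $A_1$ weights (Bojarski et al., 1992), although we do not use that inequality.

Finally, the closest work is that of Foster et al. (2022) and Jia et al. (2024). The former showed that realizability and state-action coverage are insufficient. The latter extended this to trajectory data, and showed that the difficulty is governed by coverage in an aggregated model. We use their device of hiding latent states in random blocks of observed states. Trajectory coverage implies state-action coverage with the same constant, so our lower bounds hold under a stronger assumption than coverage of the target's state-action pairs. They are also matched by upper bounds.

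## 3. Estimating policy value: Error bounds

In this section we give upper and lower bounds on the estimation error. Both are expressed through a single function, determined by the tail of the importance weight.

### 3.1 Problem setup

We consider a Markov decision process (MDP) with horizon $H$, finitely many actions, and a finite but arbitrarily large state space $\mathcal S$, layered by time. A trajectory is $(s_1,a_1,r_1,\dots,s_H,a_H,r_H)$, followed by a terminal state $s_{H+1}$ at which every function of the state is zero. Rewards are nonnegative and sum to at most one.

We write $P^\pi$ and $P^\mu$ for the laws of a trajectory under the two policies, $V^\pi$ and $Q^\pi$ for the value and action-value functions of $\pi$, and $J=\mathbb E\,V^\pi(s_1)$. An *instance* is an MDP together with a behavior policy. An estimator of $J$ receives $n$ independent trajectories from $P^\mu$, the policy $\pi$, and a finite class $\mathcal F$ of functions $\mathcal S\to[0,1]$.

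**Definition 1.** The approximation error is $\alpha=\min_{v\in\mathcal F}\|v-V^\pi\|_\infty$. The instance is *realizable* if $\alpha=0$.

The importance weight of a trajectory is $\rho=\prod_h\pi(a_h|s_h)/\mu(a_h|s_h)$. Except in Theorem 3, $\pi$ is deterministic. Under $P^\pi$, the quantity $p=1/\rho=\prod_h\mu(\pi(s_h)|s_h)$ is then the probability of adherence along the trajectory.

**Definition 2.** Let $\eta:(0,1]\to[0,1]$ be nondecreasing. An instance has *overlap profile* $\eta$ if $P^\pi(p<\eta(u))\le u$ for all $u\in(0,1]$.

Trajectory coverage, $\rho\le C$ almost surely under $P^\pi$, is the case $\eta\equiv1/C$.

**Definition 3.** For $u,\gamma\in(0,1]$, let
$$W(u)=\exp\int_u^1\frac{1-\eta(t)}{t}\,dt,$$
$$\mathcal E(\gamma)=\Big(\gamma\int_0^1W(u\vee\gamma)^2\,du\Big)^{1/2},\qquad \Lambda(\gamma)=\int_0^1W(u\vee\gamma)\,du .$$

The function $W$ is nonincreasing, $1\le W(u)\le1/u$, and $uW(u)=\exp(-\int_u^1\eta(t)\,dt/t)$ is nondecreasing. Hence
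$$\mathcal E(\gamma)\ge\max\{\sqrt\gamma,\ \gamma W(\gamma)\},\qquad 1\le\Lambda(\gamma)\le1+\log(1/\gamma).\tag{1}$$

### 3.2 Bounds

We begin with a lemma on balancing weights and then state the main theorems. All proofs are in the appendix.

Given a function $\Delta:\mathcal S\to[-1,1]$ and an integer $m$, the procedure Balance of Section 4 assigns a weight $w_{i,h}\ge0$ to transition $h$ of trajectory $i$, and reports a leftover weight $B_\Delta$. For a function $v$, write
$$\langle v\rangle=\frac1n\sum_iv(s^i_1),\qquad R_\Delta(v)=\sum_{i,h}w_{i,h}\big(r^i_h+v(s^i_{h+1})-v(s^i_h)\big).$$

**Lemma 1.** *Let $2\le m\le n$ and $\gamma=m/n$, and suppose the instance has profile $\eta$. Fix $\Delta=v-v'$ with $v,v':\mathcal S\to[0,1]$.*

*(a) For every data set, $\langle v\rangle-\langle v'\rangle\le R_\Delta(v')-R_\Delta(v)+B_\Delta$.*

*(b) There is a universal constant $K$ such that, with probability at least $1-2e^{-m}$, we have $B_\Delta\le K\mathcal E(\gamma)$ and, for all functions $f$,*
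$$|R_\Delta(f)|\le K\mathcal E(\gamma)+2K\Lambda(\gamma)\|f-V^\pi\|_\infty .$$

**Theorem 1.** *Let $\delta\in(0,1)$, $m=\lceil\log(5|\mathcal F|/\delta)\rceil\le n$ and $\gamma=m/n$. On every instance with profile $\eta$, the output $\hat J$ of Algorithm 1 satisfies, with probability at least $1-\delta$,*
$$|\hat J-J|\le5K\big(\mathcal E(\gamma)+\alpha\Lambda(\gamma)\big).$$

Part (a) of the lemma says that two candidates with different initial values cannot both have small weighted Bellman residuals. Part (b) says that the true value function has a small one. The function $W$ arises because the $k$-th largest trajectory weight is at most $KW(k/n)/n$.

The next result shows that $\mathcal E$ is the right rate for every profile.

**Theorem 2.** *Fix a profile $\eta$ and a sample size $n$. In each case below there are a state space with $H\le2+\log^2(10n)$, two actions, a deterministic $\pi$ and a class $\mathcal F$, such that every estimator has the stated error on some realizable instance with profile $\eta$.*

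*(a) Let $\delta<1/16$ and $\gamma=\log(1/\delta)/n\le1/e$. Then $|\mathcal F|=2$, and $|\hat J-J|\ge\mathcal E(\gamma)/300$ with probability greater than $\delta$.*

*(b) Let $1\le d\le n$ be an integer, let $\gamma=d/(10n)$, and suppose $\eta(\gamma)\le1/2$. Then $|\mathcal F|\le200\cdot2^d$, and $|\hat J-J|\ge\gamma W(\gamma)/100$ with probability at least $1/3$.*

We have $\mathcal E(k\gamma)\le\sqrt k\,\mathcal E(\gamma)$ for $1\le k\le1/\gamma$. So for classes of size two, Theorems 1 and 2(a) agree up to a universal constant, jointly in $n$, $\delta$ and $\eta$. Part (b) supplies the dependence on $|\mathcal F|$.

In the hard instances, two candidates start close together and drift apart along a chain. Adherence depends on a hidden feature of the state, chosen so that the rewards observed along the way carry almost no information. The candidates can be told apart only near the end of the chain, which few trajectories reach.

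The restriction to deterministic targets cannot be dropped.

**Theorem 3.** *Let $C>1$, $H\ge3$ and $n\le2^{H-3}$. There are a state space with horizon $H$, two actions, a stochastic $\pi$ and a class with $|\mathcal F|=2$, such that every estimator has $|\hat J-J|\ge(1-1/C)/4$ with probability at least $1/3$ on some realizable instance with $\rho\le C$.*

The average observed return has bias at most $1-1/C$. In this regime, a realizable class therefore improves on that bias by at most a factor of four. Theorems 2 and 3 also hold when the estimator is given a class of the same size containing $Q^\pi$.

## 4. Algorithm for estimating policy value

Algorithm 1 reads the trajectories one transition at a time, in an order set by $\Delta$. Each weight is fixed before the corresponding reward and next state are read, so the residual of $V^\pi$ is a martingale.

> **Algorithm 1: Balancing by redistribution**
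>
> *Procedure* Balance$(\Delta)$
>
> 1. Draw independent uniform tie-breakers $\xi_1,\dots,\xi_n\in[0,1]$. Set the active set $A=\{1,\dots,n\}$, pointers $h_i=1$, the common weight $w=1/n$, and all $w_{i,h}=0$.
> 2. While $|A|>m$, select the $i\in A$ with the lexicographically smallest $(\Delta(s^i_{h_i}),\xi_i)$.
>    - If $a^i_{h_i}\ne\pi(s^i_{h_i})$, multiply $w$ by $|A|/(|A|-1)$ and remove $i$. We say that $i$ *deviates*.
>    - Otherwise set $w_{i,h_i}=w$ and increase $h_i$ by one. If now $h_i=H+1$, remove $i$. We say that $i$ *completes*.
> 3. Return the weights $w_{i,h}$ and $B_\Delta=mw$.
>
> *Estimator*
>
> 1. Run Balance$(v-v')$ for all $v,v'\in\mathcal F$.
> 2. Set $\mathrm{score}(v)=\max_{v'\in\mathcal F}\max\{|R_{v-v'}(v)|,\ |R_{v'-v}(v)|\}$.
> 3. Return $\hat J=\langle\hat v\rangle$, where $\hat v$ minimizes the score.

The algorithm uses neither $\eta$ nor $\alpha$. With a heap, it runs in time $O(|\mathcal F|^2nH\log n)$.

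## 5. Examples

Fix $\delta<1/16$ and $N\ge2$. By the *minimax error* we mean the best accuracy attainable with probability $1-\delta$ on all realizable instances with profile $\eta$. It is taken in the worst case over horizons, state spaces, deterministic targets and classes of size at most $N$.

### 5.1 Bounded importance weights

For $\eta\equiv1/C$ we have $W(u)=u^{1/C-1}$ and $\Lambda\le C$. Also
$$\mathcal E(\gamma)^2=\gamma^{2/C}+\frac{C}{2-C}\big(\gamma-\gamma^{2/C}\big)\quad(C\ne2),\qquad \mathcal E(\gamma)^2=\gamma\log(e/\gamma)\quad(C=2).$$

**Corollary 1.** *For fixed $C,\delta,N$, the minimax error has order*
$$n^{-1/2}\ \ (C<2),\qquad\sqrt{\log n/n}\ \ (C=2),\qquad n^{-1/C}\ \ (C>2).$$
*For $C\ge3$ and $n\ge3\log(5N/\delta)$, it is within universal constant factors of $(\log(N/\delta)/n)^{1/C}$.*

For the last claim, note that $\gamma W(\gamma)=\gamma^{1/C}\le\mathcal E(\gamma)\le2\gamma^{1/C}$. Apply Theorem 1, Theorem 2(a) and, if $N\ge400$, Theorem 2(b) with $d=\lfloor\log_2(N/200)\rfloor$.

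Accuracy $\epsilon$ thus costs $(\Theta(1)/\epsilon)^C\log(N/\delta)$ trajectories. Taking $n=2^C$ in Theorem 2(a) gives constant error at horizon $O(C^2)$. So no estimator has sample complexity polynomial in $C$, $H$, $1/\epsilon$ and $\log|\mathcal F|$.

Infinite classes are handled by covering. If $V^\pi$ is linear in $d$ known features, with features and coefficients of norm at most one, a $1/n$-net gives error $O\big(((d\log n+\log(1/\delta))/n)^{1/C}\big)$ for $C\ge3$.

### 5.2 Unbounded importance weights

Let $\omega(u)=uW(u)$. A change of variables gives $\mathcal E(\gamma)^2=\omega(\gamma)^2+\int_1^{1/\gamma}\omega(\gamma t)^2t^{-2}dt$. By dominated convergence, $\mathcal E(\gamma)\to0$ as $\gamma\to0$ exactly when $\omega(\gamma)\to0$.

**Corollary 2.** *The minimax error tends to zero if and only if $\int_0^1\eta(u)\,du/u=\infty$.*

Under the exponential tail $P^\pi(\rho>1+t)\le e^{-t}$, we have $\eta(u)=\omega(u)=1/\log(e/u)$, and the minimax error has order $1/\log n$. Under $P^\pi(\rho>(1+t)^2)\le e^{-t}$, the integral equals one. Every moment of $\rho$ is then bounded, yet no estimator is consistent uniformly over horizons.

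## 6. Conclusion

We have determined how well a policy can be evaluated from realizability and trajectory coverage when the behavior policy is unknown. For deterministic targets, the missing action probabilities move the coverage coefficient from a multiplicative constant into the exponent. For stochastic targets, they make the problem exponentially hard in the horizon. Open questions include the exact rate at horizons below $\log^2n$, the sharp dependence on $|\mathcal F|$ when $C\le2$, and whether the tournament can be replaced by an efficient optimization. We have not tried to optimize constants.

## A. Proofs

### A.1 Definitions and auxiliary lemmas

Throughout this subsection, $\Delta$ and $2\le m\le n$ are fixed.

> **Notation**
>
> - $w^{(k)}$: the common weight while $|A|=k$.
> - $\bar w_i$: the last value of the common weight while $i$ is active. It is $w^{(k)}$ if $i$ is removed from an active set of size $k$, and $w^{(m)}$ if $i$ is never removed.
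> - $T_i$: the first step at which trajectory $i$ deviates from $\pi$, or $H$ if there is none. A trajectory with no deviation is *complete*.
> - $M_i=\max_{h\le T_i}\Delta(s^i_h)$. The *key* of trajectory $i$ is $(M_i,\xi_i)$, and keys are ordered lexicographically.
> - $G(u)=\int_0^u\eta(t)\,dt$, a convex nondecreasing function.

We first show that enough of the trajectories with large keys are complete. Let $U_i$ be the probability, given $(M_i,\xi_i)$, that an independent copy of the key exceeds $(M_i,\xi_i)$. Then $U_i$ is uniform on $[0,1]$, and almost surely the $U_i$ are ordered in reverse to the keys.

**Lemma A1.** *For all $u\in[0,1]$, $\Pr(U_i\le u,\ i\text{ is complete})\ge G(u)$.*

*Proof.* We drop the index $i$. Let $E=\{\max_{h\le H}\Delta(s_h)>x\}$.

The event $\{M>x\}$ is a disjoint union of prefixes $(s_1,\pi(s_1),\dots,s_h)$ that end at the first state with $\Delta>x$. Each prefix is at most as likely under $\mu$ as under $\pi$. Hence $P^\mu(M>x)\le P^\pi(E)$.

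By Definition 2, the quantile function of $p$ under $P^\pi$ is at least $\eta$ almost everywhere. Therefore
$$P^\mu(M>x,\text{ complete})=\mathbb E^\pi[p\,\mathbf 1_E]\ge G(P^\pi(E))\ge G(P^\mu(M>x)).$$
The same holds with $\ge x$ in place of $>x$.

Up to a null set, $\{U\le u\}=\{M>x\}\cup\{M=x,\ \xi\ge1-\theta\}$ for some $x$ and $\theta\in[0,1]$, where $u=(1-\theta)P^\mu(M>x)+\theta P^\mu(M\ge x)$. Average the two inequalities with weights $1-\theta$ and $\theta$, and use the convexity of $G$. ∎

**Lemma A2.** *Let $K=e^{27}$. With probability at least $1-e^{-m}$, we have $w^{(k)}\le KW(k/n)/n$ for all $m\le k\le n$.*

*Proof.* Trajectories are removed in increasing order of their keys. Indeed, suppose $i$ is removed while $j$ is active. At some iteration, $i$ was selected at a state with $\Delta=M_i$. At that iteration $(M_i,\xi_i)<(\Delta(s^j_{h_j}),\xi_j)\le(M_j,\xi_j)$.

Let $c_j=1$ if the trajectory with the $j$-th largest key is complete, and $c_j=0$ otherwise. A deviation preserves $|A|w$, and a completion at $|A|=j$ multiplies it by $1-1/j$. So
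$$kw^{(k)}=\prod_{j=k+1}^n(1-1/j)^{c_j}\le\exp\Big(-\sum_{j=k+1}^n\frac{c_j}{j}\Big).\tag{2}$$

Let $X_j$ count the trajectories with $U_i\le j/n$, and let $Y_j$ count the complete ones among them. Both are binomial. We have $\mathbb EX_j=j$, and $nG(j/n)\le\mathbb EY_j\le j$ by Lemma A1. Moreover,
$$c_1+\dots+c_j\ge Y_j-(X_j-j)_+ .$$

For $j\ge m$ put $t=3m^{1/4}j^{3/4}\le3j$. By Bernstein's inequality, each of the events $X_j\ge j+t$ and $Y_j\le\mathbb EY_j-t$ has probability at most $e^{-t^2/(4j)}\le e^{-2\sqrt{mj}}$. Comparing with an integral,
$$2\sum_{j\ge m}e^{-2\sqrt{mj}}\le2e^{-2m}\Big(2+\frac1{2m}\Big)\le e^{-m}.$$
Thus, with probability at least $1-e^{-m}$,
$$d_j:=c_1+\dots+c_j-nG(j/n)\ge-6m^{1/4}j^{3/4}\quad\text{for all }m\le j\le n .$$

Assume this event holds. The claim is trivial for $k=n$, so let $m\le k<n$. Put $g_j=n\int_{(j-1)/n}^{j/n}\eta\in[0,1]$. Summing by parts and using $|d_j|\le j$,
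$$\sum_{j=k+1}^n\frac{c_j-g_j}{j}=\frac{d_n}n-\frac{d_k}{k+1}+\sum_{j=k+1}^{n-1}\frac{d_j}{j(j+1)}\ge-2-6m^{1/4}\sum_{j>k}j^{-5/4}\ge-26 .$$
Also
$$\sum_{j=k+1}^n\frac{g_j}j\ge\sum_{j=k+1}^n\frac{g_j}{j-1}-\frac1k\ge\int_{k/n}^1\frac{\eta(t)}t\,dt-1 .$$
Substituting into (2) gives $kw^{(k)}\le e^{27}(k/n)W(k/n)$. ∎

The next lemma is a form of Hoeffding's inequality with one term per trajectory, however many transitions it has. It is the reason the horizon does not enter our bound.

**Lemma A3.** *For every $\lambda\in\mathbb R$, $\ \mathbb E\exp\big(\lambda R_\Delta(V^\pi)-\frac{\lambda^2}8\sum_i\bar w_i^2\big)\le1$.*

*Proof.* For $z\in[0,1]$ let $\phi(a,z)=\log(1-z+ze^a)-az\ge0$. Both $\phi$ and $\partial_a\phi$ vanish at $a=0$, and $0\le\partial_a^2\phi\le1/4$. Hence for $0\le w\le w'$,
$$\phi(\lambda w',z)-\phi(\lambda w,z)\le\lambda^2(w'^2-w^2)/8.\tag{3}$$

During the run of Balance, let
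$$Z_i=\sum_{h<h_i}r^i_h+V^\pi(s^i_{h_i}).$$
The prefix up to $s^i_{h_i}$ follows $\pi$, so $Z_i$ is the conditional expectation of the return under $\pi$ given that prefix. In particular $Z_i\in[0,1]$.

Let $\tilde w_i$ equal the common weight while $i$ is active, and $\bar w_i$ after its removal. Let $R$ be the part of $R_\Delta(V^\pi)$ accumulated so far, and define
$$\Psi=\lambda R+\sum_i\big(\phi(\lambda\tilde w_i,Z_i)-\lambda^2\tilde w_i^2/8\big).$$
Initially $\Psi\le0$, by (3).

Consider one iteration. Condition on the tie-breakers and on all data read so far, which determine the selected index $i$. Condition also on its next action.

If $i$ deviates, the only change is that some weights increase. By (3), $\Psi$ does not increase.

Otherwise, the reward and next state are a fresh draw from the MDP, because the trajectories are independent. By the Bellman equation, the new value $Z_i'$ has conditional mean $Z_i$. The sum $R$ grows by $w(Z_i'-Z_i)$, so $e^\Psi$ is multiplied by
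$$\frac{1-Z_i'+Z_i'e^{\lambda w}}{1-Z_i+Z_ie^{\lambda w}},$$
which has conditional mean one.

Thus $e^\Psi$ is a supermartingale. The run ends after at most $nH$ iterations, at which point $\tilde w_i=\bar w_i$. Since $\phi\ge0$, the lemma follows. ∎

### A.2 The upper bound

*Proof of Lemma 1(a).* We track the quantity $w\sum_{i\in A}\Delta(s^i_{h_i})$. It starts at $\langle v\rangle-\langle v'\rangle$, and its final value is at most $B_\Delta$.

Reading transition $(i,h)$ changes it by $w_{i,h}(\Delta(s^i_{h+1})-\Delta(s^i_h))$. This includes completions, since $\Delta(s_{H+1})=0$. These changes sum to $R_\Delta(v)-R_\Delta(v')$.

A deviation preserves $|A|w$ and removes a smallest value from the average of $\Delta$ over $A$. It therefore cannot decrease the quantity. Hence $\langle v\rangle-\langle v'\rangle+R_\Delta(v)-R_\Delta(v')\le B_\Delta$. ∎

*Proof of Lemma 1(b).* Write $\mathcal E=\mathcal E(\gamma)$ and $\Lambda=\Lambda(\gamma)$. On the event of Lemma A2, the monotonicity of $W$ and (1) give
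$$\sum_i\bar w_i^2=m(w^{(m)})^2+\sum_{k=m+1}^n(w^{(k)})^2\le\frac{K^2\mathcal E^2}{m},\qquad\sum_i\bar w_i\le K\Lambda,\qquad B_\Delta\le K\mathcal E .$$
Apply Lemma A3 with $\lambda=\pm4m/(K\mathcal E)$, together with Markov's inequality. The probability that this event holds and $|R_\Delta(V^\pi)|>K\mathcal E$ is at most $2e^{-2m}\le e^{-m}$.

The positive weights of trajectory $i$ occupy an initial segment of steps, are nondecreasing, and are at most $\bar w_i$. Summation by parts therefore gives, for any function $g$,
$$\Big|\sum_hw_{i,h}\big(g(s^i_{h+1})-g(s^i_h)\big)\Big|\le2\bar w_i\|g\|_\infty .$$
Take $g=f-V^\pi$ and sum over $i$. ∎

*Proof of Theorem 1.* Let $v^*\in\mathcal F$ attain $\alpha$. Apply Lemma 1(b) to the at most $2|\mathcal F|$ functions $\pm(v-v^*)$ with $v\in\mathcal F$. By Hoeffding's inequality, $|\langle V^\pi\rangle-J|\le\sqrt\gamma\le\mathcal E$ except with probability $2e^{-2m}\le e^{-m}$. The total failure probability is at most $5|\mathcal F|e^{-m}\le\delta$.

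When none of these fails,
$$\mathrm{score}(\hat v)\le\mathrm{score}(v^*)\le K\mathcal E+2K\Lambda\alpha .$$
Lemma 1(a), applied to $(\hat v,v^*)$ and to $(v^*,\hat v)$, gives
$$|\langle\hat v\rangle-\langle v^*\rangle|\le\mathrm{score}(\hat v)+\mathrm{score}(v^*)+K\mathcal E\le3K\mathcal E+4K\Lambda\alpha .$$
Adding $|\langle v^*\rangle-J|\le\alpha+\mathcal E$ completes the proof. ∎

### A.3 Hiding latent types

The lower bounds use *latent instances*. Their states are pairs of a *label* and a *type* from a finite set $\Theta$, and $\pi$ depends only on the label. The *erased law* $P$ is the law of a trajectory under $\mu$ with the types deleted.

As in Foster et al. (2022) and Jia et al. (2024), we lift a latent instance to a large state space. The lifted states are pairs $(\ell,j)$ of a label and an index $j\in\{1,\dots,L|\Theta|\}$. For each label, partition the indices into $|\Theta|$ blocks of size $L$, one for each type. Entering the latent state $(\ell,\theta)$ means entering a uniformly chosen state of its block. That state has the rewards, transitions and behavior probabilities of $(\ell,\theta)$.

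For every choice of partitions, lifting preserves $J$, the law of $\rho$ and the action values. In particular, if $Q^\pi$ does not depend on the type, it does not depend on the partitions.

**Lemma A4.** *Choose the partitions uniformly and independently. As $L\to\infty$, the law of $n$ lifted trajectories is within total variation $o(1)$ of the law of $n$ draws from $P$ with independent uniform indices attached.*

*Proof.* Condition on the latent trajectories. Each label is visited at most $n$ times, so some lifted state is visited twice with probability $O(1/L)$. Given that this does not happen, the indices at each label form a uniformly random sequence of distinct values, whatever the types, and independently across labels. This is within $O(1/L)$ of independent uniform indices. ∎

We use the following two-point argument. Suppose two mixtures of instances have values $J_+$ and $J_-$, and their data laws are at total variation distance $\mathrm{TV}$. Then every estimator errs by at least $|J_+-J_-|/2$, with probability at least $(1-\mathrm{TV})/2$, on some instance in one of the mixtures.

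Below, to *stop with bias $b$* means to receive a Bernoulli reward with mean $(1+b)/2$ and move to absorbing labels. There the rewards are zero and $\mu=\pi$.

### A.4 Deterministic targets

*Proof of Theorem 2.* In both cases $\gamma\le1/e$. Let $D=\lceil\log^2(1/\gamma)\rceil$ and $\tau=\log(1/\gamma)/D$, so that $\tau\le1$ and $D\tau^2\le1$. For $0\le k\le D$ set
$$u_k=e^{-k\tau},\quad\eta_k=\eta(u_k),\quad W_k=W(u_k),\quad q=1-e^{-\tau},\quad b_k=\frac{q\eta_k}{1-q}.$$
Then $u_D=\gamma$ and $\tau\eta_k\le b_k\le\tau\eta_k+\tau^2$.

Take parameters $0\le z_0\le\dots\le z_{D-1}\le y_D\le1/5$, to be chosen later. For $k<D$ define, backwards,
$$y_k=\frac{y_{k+1}+b_kz_k}{1+b_k},\qquad t_k=\frac{y_{k+1}-y_k}{1-y_k},$$
and for $k\le D$ let $x_k=y_k/(1-y_k)$. By induction $z_k\le y_k\le y_{k+1}$, so $t_k\in[0,1)$. Direct substitution gives
$$x_k=(1-t_k)x_{k+1}-t_k,\tag{4}$$
$$q\eta_kx_k-(1-q)t_k=\frac{q\eta_kz_k}{1-y_k}.\tag{5}$$

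**The instances.** For $\sigma=\pm1$ we define a latent instance with labels $0,\dots,D$ and horizon $D+1$, starting at label $0$. The target always plays action 1. Action 0 gives reward zero and leads to the absorbing labels. On arrival at a label $k<D$, the type is *risky* with probability $q$ and *safe* otherwise.

- In a risky state, $\mu$ plays 1 with probability $\eta_k$. Action 1 stops with bias $\sigma x_k$.
- In a safe state, $\mu$ plays 1. With probability $t_k$ this stops with bias $-\sigma$. Otherwise it gives reward zero and leads to label $k+1$.
- At label $D$, $\mu$ plays 1, which stops with bias $\sigma x_D$.

By (4), action 1 at label $k$ has value $(1+\sigma x_k)/2$ for both types. So $J_+-J_-=x_0\ge y_0$.

**Overlap.** Under $\pi$, a trajectory that stops at label $k$ has $p\ge\eta_k$. If $p<\eta(u)$, then $u_k<u$ by monotonicity. The first label $k$ with $u_k<u$ is reached with probability at most $(1-q)^k=u_k<u$. Hence both instances have profile $\eta$.

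**Separation.** Let $\Pi_k=\prod_{j<k}(1+b_j)^{-1}$. For $j\ge1$ we have $\tau\eta_j\le\int_{u_j}^{u_{j-1}}\eta(t)\,dt/t$. So for $k<D$,
$$\sum_{j\le k}b_j\le D\tau^2+\tau+\int_{u_k}^1\frac{\eta(t)}t\,dt,\qquad\text{and hence}\qquad\Pi_{k+1}\ge e^{-2}u_kW_k .$$
Since $uW(u)$ is nondecreasing, also $\Pi_D\ge e^{-2}\gamma W_D$. Unrolling the recursion,
$$y_0=\sum_{k<D}\Pi_{k+1}b_kz_k+\Pi_Dy_D\ge e^{-2}\Big(\sum_{k<D}\tau\eta_ku_kW_kz_k+\gamma W_Dy_D\Big).\tag{6}$$

**Information.** The erased laws $P_+$ and $P_-$ differ only in the bias of the reward received on stopping. Label $k$ is reached with probability at most $u_k$.

Given that $k<D$ is reached, the trajectory stops there under action 1 with probability $f_k=q\eta_k+(1-q)t_k\ge q\eta_k$. If $f_k>0$, then by (5) its bias is $\sigma\beta_k$ with $0\le\beta_k\le2q\eta_kz_k/f_k\le1/2$. Thus $f_k\beta_k^2\le4\tau\eta_kz_k^2$.

For $|\beta|\le1/2$, the Kullback–Leibler divergence between Bernoulli laws with biases $\beta$ and $-\beta$ is at most $3\beta^2$. Since $x_D\le2y_D$,
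$$\mathrm{KL}(P_+\|P_-)\le12\Big(\sum_{k<D}\tau\eta_ku_kz_k^2+\gamma y_D^2\Big).\tag{7}$$

**Part (a).** Let
$$\Gamma=\sum_{k<D}\tau\eta_ku_kW_k^2+\gamma W_D^2,\qquad\kappa=\tfrac15\sqrt{\gamma/\Gamma}.$$
Choose $z_k=\kappa W_k$ and $y_D=\kappa W_D\le1/5$. By (6) and (7),
$$y_0\ge\frac{\sqrt{\gamma\Gamma}}{5e^2},\qquad\mathrm{KL}(P_+\|P_-)\le\frac\gamma2 .$$

We now compare $\Gamma$ with $\mathcal E$. Almost everywhere, $(uW^2)'=(2\eta-1)W^2$. Integrating over $[\gamma,1]$ gives
$$\frac{\mathcal E(\gamma)^2}\gamma=\gamma W_D^2+\int_\gamma^1W^2=2\gamma W_D^2+2\int_\gamma^1\eta W^2-1 .$$
The interval $[u_{k+1},u_k]$ has length at most $\tau u_k$, and on it $\eta\le\eta_k$ and $W\le eW_k$. So $\mathcal E(\gamma)^2\le2e^2\gamma\Gamma$, and
$$\frac{J_+-J_-}2\ge\frac{\mathcal E(\gamma)}{10\sqrt2\,e^3}\ge\frac{\mathcal E(\gamma)}{300}.$$

The inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ of Bretagnolle & Huber (1979) gives $1-\mathrm{TV}(P_+^n,P_-^n)\ge\sqrt\delta/2$. Lift both instances with random partitions, and let $\mathcal F$ consist of their two value functions. By Lemma A4 and the two-point argument, the error probability is at least $\sqrt\delta/4-o(1)$. This exceeds $\delta$ for large $L$.

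**Part (b).** Choose $z_k=0$ and $y_D=1/5$, so that $x_D=1/4$. Modify label $D$ to have two equally likely types.

- In the first, $\mu$ plays 1 with probability $1/2$, and action 1 stops with bias $\sigma$.
- In the second, $\mu$ plays 1, which stops with bias $-\sigma/2$.

The average bias under $\pi$ is still $\sigma x_D$, so the values at earlier labels are unchanged. The overlap argument applies because $\eta_D\le1/2$. Under $\mu$, the observed bias is now zero at every label, so $P_+=P_-$. By (6), $(J_+-J_-)/2\ge\gamma W(\gamma)/100$.

After lifting, $Q^\pi$ depends only on $\sigma$ and on the partition at label $D$. Draw a list of $100\cdot2^d$ independent uniform partitions for this label. Let $\mathcal F$ consist of the corresponding value functions for both signs.

For each $\sigma$, compare two data laws. In one, the partition at label $D$ is drawn uniformly from the list. In the other, it is drawn uniformly from all partitions. The remaining partitions are uniform in both.

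The indices visited at label $D$ are independent of the partition at that label, because the two types are equally likely. The expected number of visits is at most $n\gamma=d/10$, so there are more than $d$ visits with probability at most $1/10$.

Given at most $d$ visited indices, the data depend on the partition only through their types. These form one of at most $2^d$ patterns. By Cauchy–Schwarz, the empirical law of the pattern over the list is at expected total variation distance at most $\frac12\sqrt{2^d/(100\cdot2^d)}=1/20$ from its true law.

The two data laws are therefore at expected distance at most $0.15$. Fix a list for which the distances for $\sigma=\pm1$ sum to at most $0.3$. By Lemma A4 and $P_+=P_-$, the two mixtures over this list are within $0.3+o(1)$ of each other. The error probability is at least $0.35-o(1)$, which exceeds $1/3$ for large $L$. ∎

### A.5 Stochastic targets

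*Proof of Theorem 3.* Let $k=H-2$, $\nu_j=1-1/C+2^{-j}/C$ and $\nu=\nu_k$. Note that $\nu_0=1$. The labels are $0,\dots,k+1$. A state is either *off*, or *on* with a secret bit. The secret is drawn uniformly on each arrival, and the initial state is on. For $\sigma=\pm1$, the instance is as follows.

- At a label $j<k$, the target plays uniformly and rewards are zero. The next state is on exactly when the current state is on and the action equals its secret. In an on state, $\mu$ plays the secret with probability $\nu_{j+1}/\nu_j$. In an off state, $\mu$ plays uniformly.
- At label $k$, both policies play 1. An off state stops with bias $\sigma\nu/2$. An on state stops with bias $-\sigma(1-\nu)$ with probability $1/2$, and otherwise moves to label $k+1$ with reward zero.
- At label $k+1$, the target plays 1, which stops with bias $\sigma$. The policy $\mu$ plays 1 with probability $2^{-k}/(C\nu)\le1$.

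At the last two labels, action 0 gives reward zero and leads to the absorbing labels.

On and off states at label $k$ both have value $(1+\sigma\nu/2)/2$. Hence $Q^\pi$ does not depend on the type, and
$$(J_+-J_-)/2=\nu/4\ge(1-1/C)/4 .$$

We check coverage. A trajectory that first misses the secret at label $j$ has $\rho=2^{-j-1}/(\nu_j-\nu_{j+1})=C$. One that never misses has $\rho=2^{-k}/\nu\le C$ if it stops at label $k$, and $\rho=C$ otherwise.

Under $\mu$, whether an action matches the secret is independent of the secret. So the first $k$ actions are uniform and independent of whether the state at label $k$ is on, which has probability $\nu$. The reward observed on stopping at label $k$ is unbiased, because
$$(1-\nu)\cdot\frac{\sigma\nu}2-\frac\nu2\cdot\sigma(1-\nu)=0 .$$

The erased laws therefore differ only when action 1 is played at label $k+1$. This has probability $2^{-k-1}/C$, so $\mathrm{TV}(P_+^n,P_-^n)\le n2^{-k-1}\le1/4$.

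Lift both instances with random partitions, and let $\mathcal F$ consist of their two value functions. By Lemma A4 and the two-point argument, the error probability is at least $3/8-o(1)$, which exceeds $1/3$ for large $L$. ∎
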